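# THE COST OF FINDING A DESCENT DIRECTION BY ACCELERATED RANDOM SEARCH AT A SEPARABLE MINIMAX KINK

Claude

*Autonomous unpublished manuscript*

**Abstract**

Accelerated random search has been proposed for finding descent directions of nonsmooth functions. We measure its advantage over pure random search at a point where $n$ pieces of a max function are active, each increasing in its own variable. Pure random search needs $2^n$ evaluations on average. Accelerated random search on boxes, with a smallest radius that is inverse polynomial and at most $n^{-1/2}$, needs $\exp(O(\sqrt n\log n))$ with high probability. It needs $\exp(O(\sqrt n))$ if only that radius is used. On the maximum of the coordinates, every rule for choosing the radii needs $\exp(\Omega(\sqrt n))$ evaluations. On the same function, the hyperspherical version fails with probability tending to one on any budget $\exp(o(\sqrt n/\log n))$.

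2020 *Mathematics subject classification*: 90C56, 65K05, 60K35.

*Keywords and phrases*: derivative free, random search, descent direction, minimax, Nash inequality.

## 1. Introduction

The descent directions of a nonsmooth function can form a very narrow cone. Direct search methods such as mesh adaptive direct search [3] cope with this by eventually trying a dense set of directions. Price [11] observed that this resembles pure random search over the directions, and proposed using a better global optimizer instead. His nonsmooth quasi-Newton method uses hyperspherical accelerated random search (HARS), a version of the accelerated random search (ARS) of Appel, LaBarre and Radulović [2]. Its convergence proof draws only on the uniform samples, so it does not show what the acceleration gains.

We ask how large that gain is when many pieces meet. Write $F(v)=f(x+hv)-f(x)$ for the change in the objective along $v$, and suppose that

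$$F(v)=\max_{1\le i\le n} f_i(v_i), \tag{1.1}$$

where each $f_i$ is an increasing homeomorphism of $\mathbb R$ with $f_i(0)=0$. We call (1.1) a *separable minimax kink*, and $\max_i v_i$ the *standard kink*. A descent direction is a $v$ with $F(v)<0$. A uniformly random direction is one with probability $2^{-n}$.

For ARS on boxes, started at random, the worst-case cost over this class is neither polynomial nor exponential in $n$.

- Suppose that the radii are at most one, and that the smallest lies in $[n^{-A},n^{-1/2}]$ for a fixed $A$. Then $\exp(O(\sqrt n\log n))$ evaluations suffice with high probability on every kink (1.1). With a single radius, $\exp(O(\sqrt n))$ suffice (Theorem 4.6).
- On the standard kink, $\exp(\Omega(\sqrt n))$ evaluations are necessary, even for a radius rule that knows the function and the whole past (Theorem 3.1).

For HARS itself we prove a lower bound only. On the standard kink, no rule for its scale factor makes $\exp(o(\sqrt n/\log n))$ evaluations sufficient (Theorem 3.4).

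The comparison of ARS with pure random search in [2] is asymptotic in the number of samples, with the dimension fixed. Related searches that keep only improving points have bounds linear or nearly linear in $n$ on smooth strongly convex problems [1, 7]. Glasmachers [6] studies when such a search converges prematurely, on ridges among other examples. For random polling on Lipschitz functions, the recent bound of Palmieri, Rinaldi and Shashaani [10] contains a factor $\varepsilon^{1-n}$, the cost of hitting a spherical cap. Doerr and Lengler [5] show that keeping only the best point can be exponentially costly on discrete problems. We know of no earlier subexponential upper bound for these searches at (1.1), nor of a superpolynomial lower bound covering all step size rules from a random start.

The lower bounds concern the direction search alone. The standard kink is convex, and methods that use function values to estimate gradients handle it in polynomial time [9].

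Section 2 states the two searches. Sections 3 and 4 contain the lower and upper bounds, and Section 5 lists what remains open.

## 2. The direction searches

Both searches keep a control point $c$, which is the best point found so far. A *trial* samples a point near $c$, and a successful trial is called a *step*. We remove all budgets and stopping tests, and let $\mathcal E$ be the number of evaluations up to the first point with $F<0$.

**Algorithm 1:** HARS [11].

*Step 1* Draw $c$ uniformly from the unit sphere, and put $\sigma=1$.

*Step 2* Draw $q$ uniformly from the sphere, and let $\theta$ be its angle with $c$. Let $v$ be the point at angle $\sigma\theta$ from $c$ on the arc from $c$ to $q$.

*Step 3* If $F(v)<F(c)$, replace $c$ by the better of $\pm v$ and put $\sigma=1$. Otherwise put $\sigma=1$ if $\sigma<\sigma_{\min}$, and divide $\sigma$ by $\sqrt2$ if not. Return to Step 2.

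**Algorithm 2:** ARS on boxes, with radii $r_j=2^{-j/2}r_0$ for $0\le j\le J$.

*Step 1* Draw $c$ uniformly from $[-1,1]^n$, and put $j=0$.

*Step 2* Draw $v$ uniformly from $c+[-r_j,r_j]^n$.

*Step 3* If $F(v)<F(c)$, put $c=v$ and $j=0$. Otherwise increase $j$ by one, modulo $J+1$. Return to Step 2.

Directions are not subject to bounds, so the boxes are not clipped to a feasible region as they are in [2].

**2.1. Walls and slacks** Let $c^t$ be the control point of Algorithm 2 after $t$ steps, so that step $t$ leads from $c^t$ to $c^{t+1}$. Index $i$ has the *wall* and *slack*

$$w_i^t=f_i^{-1}(F(c^t)),\qquad y_i^t=w_i^t-c_i^t\ge0.$$

Walls decrease with $t$. Almost surely exactly one index, the *leader*, has zero slack. Put $\beta(u)=\min\{1,(1+u)/2\}$. A trial of radius $r$ succeeds with probability

$$a(r)=\prod_{i}\beta(y_i^t/r)\le\tfrac12. \tag{2.1}$$

Given that step $t$ has radius $\rho_t$, the new coordinates are independent, and

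$$c_i^{t+1}\text{ is uniform on }\big(c_i^t-\rho_t,\ \min\{c_i^t+\rho_t,\,w_i^t\}\big). \tag{2.2}$$

A heuristic explains the exponent. Suppose that $N$ coordinates of the standard kink lie within $r$ of their common wall. A step then costs $e^{\Theta(N)}$ trials. It lowers the wall by about $r/N$, and the average coordinate by about $rN/n$. Coordinates pile up against the wall until these speeds agree, at $N\approx\sqrt n$.

Throughout, $n$ is sufficiently large. Constants such as $C$ may change from line to line.

## 3. Lower bounds

In this section $F$ is the standard kink.

**3.1. Boxes** The heuristic can fail for a single step, because many coordinates may lie just at the limit of the wall's reach. The proof bounds the total radius of such steps by that of the others.

**Theorem 3.1.** *There is an absolute constant $\gamma>0$ with the following property. In Algorithm 2, let the radius of each trial be any positive function of the past. Then, on the standard kink, $\mathbb P(\mathcal E\le e^k)\le5e^{-k}$ for $k=\lfloor\gamma\sqrt n\rfloor$.*

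*Proof.* Let $S=\{i:c_i^0\ge1/2\}$. Except with probability $e^{-k}$ we have $|S|\ge n/5$, and we assume this. Let $\mu_t$ be the mean of $c_i^t$ over $S$. Then $\mu_0\ge1/2$, whereas a descent direction has $\mu_t<0$.

Call step $t$ *counted* if it occurs in the first $e^k$ trials, and every step $u\le t$ has $\mu_u\ge0$ and $a(\rho_u)\ge e^{-2k}$. This is decided before $c^{t+1}$ is revealed. Except with probability $e^{-k}$, none of the first $e^k$ trials succeeds while $a<e^{-2k}$. It therefore suffices to show that the counted steps are unlikely to make $\mu$ negative.

At a counted step, (2.1) gives

$$\sum_i\big(1-\beta(y_i^t/\rho_t)\big)\le2k. \tag{3.1}$$

Let $U_t$ be the $(8k+1)$th smallest slack. By (3.1), $U_t>\rho_t/2$. The mean slack over $S$ is at most one, so $U_t\le|S|/(|S|-8k)\le2$. In particular $\rho_t<4$.

Call a counted step *crowded* if at least $400k$ slacks are at most $9\rho_t/8$. Each of these coordinates lands within $\rho_t/4$ of the old wall with probability at least $1/16$. By Chernoff's bound, more than $8k$ do so except with probability $e^{-5k}$, and then $U_{t+1}\le\rho_t/4<U_t-\rho_t/4$. Every step satisfies $U_{t+1}\le U_t+\rho_t$. Write $\sum$ for a sum over counted steps, and $\sum'$ for a sum over those that are not crowded. Since $U\geq 0$ and $U_0\le 2$, except with probability $e^{-4k}$,

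$$\sum\rho_t\le8+5\sum{}'\rho_t. \tag{3.2}$$

Put $\delta=1/(800k)$. In a step that is not crowded, fewer than $400k$ coordinates can land within $\delta\rho_t$ of the old wall, each with probability at most $\delta$. So the wall falls by more than $\delta\rho_t$ with probability at least $1/2$. Let $X_t=\rho_t$ if it does, and $X_t=0$ otherwise. The wall lies in $[0,1]$ at the start of every counted step, so $\sum'X_t\le800k+4$.

The conditional mean of $e^{-X_t/4}$ is at most $e^{-\rho_t/16}$. By Markov's inequality for the resulting supermartingale, $\sum'\rho_t\le4\sum'X_t+16k$ except with probability $e^{-k}$. With (3.2) this gives $\sum\rho_t\le C_0k$, where $C_0=17000$.

By (2.2), coordinate $i$ has mean displacement $-\rho_t(1-\beta(y_i^t/\rho_t))$. By (3.1), the total drift of $\mu$ is then at least $-10C_0k^2/n$. Choose $\gamma$ with $640C_0\gamma^2\le1$, so that this drift is at least $-1/4$.

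Let $M$ be the martingale part of $\mu$ over the counted steps. By Hoeffding's lemma and $\rho_t^2\le4\rho_t$,

$$\mathbb E\exp\Big(-8kM-\frac{640k^2}{n}\sum\rho_t\Big)\le1.$$

If $M\le-1/4$ and $\sum\rho_t\le C_0k$, the exponent is at least $k$, so this has probability at most $e^{-k}$. Outside the five exceptional events, $\mu$ is positive after the last counted step. □

Independent restarts do not remove the obstacle. Runs using $e^{k/2}$ evaluations in total succeed with probability at most $5e^{-k/2}$.

**3.2. The hypersphere** For Algorithm 1, write $x=\sqrt n\,c$ and $W=\max_i x_i$. On this scale a trial point is

$$x'=x\cos\psi+\xi\sin\psi,\qquad\psi=\sigma\theta.$$

Here $\xi$ is independent of $\theta$, and is uniform on the sphere of radius $\sqrt n$ in $x^\perp$. We realize it through a standard normal vector

$$g=\nu\xi+\alpha x,\qquad \alpha=g^Tx/n,\quad\nu=\|g-\alpha x\|/\sqrt n.$$

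The pair $(\alpha,\nu)$ is independent of $\xi$.

We show that the empirical distribution of the $x_i$ stays nearly normal. Define a 1-Lipschitz map $\Psi:\mathbb R\to L^2(0,1)$ and a discrepancy $D$ by

$$\Psi(z)(\omega)=\frac{e^{\mathrm i\omega z}-e^{-\omega^2/2}}{\omega},\qquad D(x)=\Big\|\frac1n\sum_i\Psi(x_i)\Big\|.$$

For given $x$ and $\psi$, let

$$R(z)=\Big\|\frac1n\sum_i\big[\Psi(x_i\cos\psi+z_i\sin\psi)-\mathbb E\Psi(x_i\cos\psi+g_i\sin\psi)\big]\Big\|.$$

This has Lipschitz constant $n^{-1/2}\sin\psi$. Let $\Phi$ be the normal distribution function, and let $\lambda=\Phi'/\Phi$, which is decreasing.

**Proposition 3.2.** *(a) $D(-x)=D(x)$. There is an absolute $\eta>0$ such that $D(x)\ge\eta$ whenever $\|x\|^2=n$ and $\max_ix_i\le0$.*

*(b) $D(x')\le|\cos\psi|^{1/2}D(x)+R(\xi)$.*

*(c) If the $z_i$ are independent standard normals conditioned on $z_i<b_i\le\infty$, then*

$$\mathbb ER(z)\le\Big(n^{-1/2}+n^{-1}\sum_i\lambda(b_i)\Big)\sin\psi.$$

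*Proof.* Symmetry follows by complex conjugation. If no $\eta$ existed, the second moment bound would give a weak limit of empirical distributions supported on $(-\infty,0]$, with characteristic function $e^{-\omega^2/2}$ on $[-1,1]$. That limit has the normal moments and is therefore normal, a contradiction.

For (b), note that

$$\mathbb E\Psi(x_i\cos\psi+g_i\sin\psi)(\omega)=e^{-\omega^2\sin^2\psi/2}\cos\psi\;\Psi(x_i)(\omega\cos\psi).$$

Average over $i$ and change variables in the norm.

For (c), $z_i$ has variance at most one, and can be coupled below $g_i$ with mean difference $\lambda(b_i)$. These facts bound the fluctuation and the bias respectively. □

The next result compares a step on the sphere with independent truncated normals. Put $\ell=\sqrt{\log n}$, and let $k\to\infty$ with $k\ell^2=o(\sqrt n)$.

**Proposition 3.3.** *Fix $x$ with $0\le W\le2\ell$, and $\psi>0$ with $\cos\psi\ge1/2$. Suppose that the event $G$ that the trial succeeds has probability at least $e^{-2k}$. Then, with absolute constants,*

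$$\mathbb E[R(\xi)\mid G]\le\frac{C\sin\psi}{\sqrt n},\qquad\mathbb P\Big(W-\max_ix_i'>\frac{\sin\psi}{Ck\ell}\ \Big|\ G\Big)\ge\frac12.$$

*Proof.* We have $G=\{\xi_i<b_i\text{ for all }i\}$, where $b_i=(W-x_i\cos\psi)/\sin\psi\ge0$. Also $|x_i|\le4\ell+2b_i$. For a large absolute constant $K$, put

$$E=\{|\alpha|,|\nu-1|\le K/\sqrt n\},\qquad b_i^\pm=b_i\pm K(b_i+|x_i|)/\sqrt n,$$

and $G^\pm=\{g_i<b_i^\pm\text{ for all }i\}$. Then $\mathbb P(E)\ge1/2$, and $G^-\subset G\subset G^+$ on $E$. As $G$ and $E$ are independent, $\mathbb P(G^+)\ge e^{-2k}/2$. Thus $-\sum_i\log\Phi(b_i^+)\le3k$.

We claim that

$$\sum_i(\ell+b_i)\,\lambda(b_i^--1/\ell)\le Ck\ell^2=o(\sqrt n). \tag{3.3}$$

If $b_i>4\ell$, the argument of $\lambda$ exceeds $3b_i/4$, and the term is below $n^{-2}$. If $b_i\le4\ell$, the argument is within $2/\ell$ of $b_i^+$, and $|(\log\lambda)'|\le C\ell$ in between. The Mills ratio bound $\lambda(b)\le-C(1+b)\log\Phi(b)$ for $b\ge0$ then bounds the term by $-C\ell^2\log\Phi(b_i^+)$. This proves (3.3).

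It follows that

$$\log\frac{\mathbb P(G^+)}{\mathbb P(G^-)}\le\sum_i(b_i^+-b_i^-)\lambda(b_i^-)=o(1).$$

Given $G^-$, the $g_i$ are independent, with means $-\lambda(b_i^-)$, second moments $1-b_i^-\lambda(b_i^-)$ and bounded fourth moments. By (3.3), both $\alpha$ and $\|g\|^2/n-1$ then have mean $o(n^{-1/2})$. Their variances are at most $C/n$, with $C$ independent of $K$. Since $\nu^2=\|g\|^2/n-\alpha^2$, Chebyshev's inequality gives $\mathbb P(E\mid G^-)\ge1/2$ for large $K$. Hence $\mathbb P(G)\ge\mathbb P(G^+)/4$.

Consequently, if $Y$ and $Z$ are nonnegative and $Y(\xi)\le Z(g)$ on $G\cap E$, then

$$\mathbb E[Y\mid G]=\frac{\mathbb E[Y;G\cap E]}{\mathbb P(G)\mathbb P(E)}\le8\,\mathbb E[Z\mid G^+]. \tag{3.4}$$

On $E$ we have $R(\xi)\le R(g)+2Kn^{-1/2}\sin\psi$. So the first assertion follows from (3.3), (3.4) and Proposition 3.2(c).

On $G\cap E$, a fall of at most $\delta\sin\psi$ forces $g_i\ge b_i^--2\delta$ for some $i$. For $2\delta\le1/\ell$, the probability of this given $G^+$ is at most

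$$\sum_i(b_i^+-b_i^-+2\delta)\lambda(b_i^--2\delta)\le o(1)+C\delta k\ell.$$

Take $\delta$ to be a small multiple of $1/(k\ell)$, so that this is at most $1/16$, and apply (3.4). □

**Theorem 3.4.** *In Algorithm 1, let $\sigma\in(0,1]$ be chosen before each trial as any function of the past. If $k=o(\sqrt n/\log n)$, then $\mathbb P(\mathcal E\le e^k)\to0$ on the standard kink.*

*Proof.* We may assume that $k\to\infty$. With probability $1-o(1)$, the initial point has $D\le\eta/2$ and $W\le2\ell$. Follow the first $e^k$ trials for as long as $W\ge0$. Passing to an antipode preserves $D$ and can only lower $W$.

By Gaussian concentration for $R(g)$, $\alpha$ and $\nu$, a trial has $R(\xi)\le\eta/8$ except with probability $e^{-\Omega(n)}$. The same holds for $\theta\le2\pi/3$. So we may assume both bounds for all these trials. A step with $\cos\psi<1/2$ then satisfies

$$D(x')\le D(x)/\sqrt2+\eta/8\le\max\{D(x),\eta/2\}.$$

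Except with probability $e^{-k}$, every other step meets the hypotheses of Proposition 3.3. The falls of $W$ in the steps meeting them, each truncated at one, total at most $2\ell+1$. Summing over these steps,

$$\mathbb E\sum\sin\psi\le Ck\ell^2,\qquad\mathbb E\sum R(\xi)\le Ck\ell^2/\sqrt n=o(1).$$

With probability $1-o(1)$, therefore, $D\le\eta/2+\sum R(\xi)<\eta$ throughout. By Proposition 3.2(a), no descent direction is found. □

By rotational invariance, Theorem 3.4 holds for the maximum of any $n$ linear functions with orthonormal gradients. It covers every polynomial budget, including the budgets $4n+20$ and $40n$ of [11].

## 4. The upper bound

Now $F$ is any function (1.1), and Algorithm 2 is run as stated.

**Assumption 4.1.** The radii satisfy $r_0\le1$, and $s=r_J$ lies in $[n^{-A},n^{-1/2}]$ for a fixed $A\ge1/2$.

Constants may depend on $A$, but not on the $f_i$. Note that $J=O(\log n)$. Until the last part of the proof we measure lengths in units of $s$, so that $r_J=1$. With $a_j=a(r_j)$, which is nondecreasing in $j$, the next step has radius $r_j$ with probability

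$$\pi_j=\frac{a_j\prod_{l<j}(1-a_l)}{1-\prod_l(1-a_l)}\le\frac{a_j}{a_J}. \tag{4.1}$$

Let $N_t$ be the number of slacks below one. Since $a_J\ge2^{-N_t}$, the task is to bound $N_t$ at every step. We mark the few indices that influence each step. The unmarked ones behave like independent random walks, which have probability $O(\tau^{-1/2})$ of being next to their walls after $\tau$ steps.

**4.1. A walk behind a moving wall** The following estimate uses Nash's method [4, 8], with the usual derivation of his inequality by averaging translates [12]. Let $\kappa_r$ be the uniform density on $(-r,r)$.

**Proposition 4.2.** *Fix $w_0\ge\dots\ge w_\tau$ and radii $\rho_t\ge1$. Put $H_t=(-\infty,w_t)$, and $m_t(x)=\beta(w_t-x)$ on $H_t$. Let*

$$P_t(x,x')=\kappa_{\rho_t}(x-x')/m_t(x)\quad\text{for }x,x'\in H_{t+1},$$

*and $P_t=0$ otherwise. Then the composed kernel $P_0\cdots P_{\tau-1}$ is at most $C/\sqrt\tau$. It also maps any density bounded by $m_0$ to one bounded by $m_\tau$.*

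*Proof.* Extend $m_t$ by zero, and let $\|\cdot\|_{p,t}$ be the norm of $L^p(m_t\,dx)$. Fix $t$, and abbreviate $H=H_{t+1}$, $m=m_{t+1}$ and $r=\rho_t$. On $H$, put $M_tu=\kappa_r*(u1_H)/m$. Since $\kappa_r*1_H\le m$ on $H$, this operator does not increase the $L^1(m\,dx)$ norm or the supremum norm.

A density $m_tu_t$ evolves forwards by $u_{t+1}=M_tu_t$, which proves the last assertion. A function evolves backwards by $v_t=(m_{t+1}/m_t)M_tv_{t+1}$. As $m_{t+1}\le m_t$, changing weights costs nothing in either direction: for $p=1,2$,

$$\|u\|_{p,t+1}\le\|u\|_{p,t},\qquad\|(m_{t+1}/m_t)v\|_{p,t}\le\|v\|_{p,t+1}.$$

Suppose that $\|u\|_{1,t+1}\le1$ and $0<e=\|u\|_{2,t+1}^2\le2$. Let $\Delta=e-\|M_tu\|_{2,t+1}^2$. For each $x\in H$, apply the variance identity to the measure $\kappa_r(x-z)1_H(z)\,dz$, whose mass is at most $m(x)\le1$. Integrating over $x$ gives

$$\Delta\ge\frac12\iiint_{H^3}\kappa_r(x-z)\kappa_r(x-z')\big(u(z)-u(z')\big)^2\,dx\,dz\,dz'\ge\frac1{4r}\int_0^r\|u-u(\cdot-h)\|^2\,dh.$$

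The last norm is that of $L^2(H,dx)$. For the second inequality, when $|z-z'|<r$, keep only those $x$ within distance $r$ below $\max\{z,z'\}$.

For a positive integer $L$, we have $\|u-u(\cdot-Lh)\|\le L\|u-u(\cdot-h)\|$. Since $\int_H|u|\le2$, the average of $u(\cdot-Lh)$ over $h\in(0,r)$ has norm at most $2/\sqrt L$. Therefore

$$\sqrt e\le\|u\|\le2L\sqrt\Delta+2/\sqrt L.$$

Taking $L=\lceil16/e\rceil\le18/e$ gives $\Delta\ge e^3/5184$. So each application of $M_t$ raises $e^{-2}$ by at least an absolute constant.

The case $\tau=1$ follows from $P_0\le1$. Otherwise start from $u_1=P_0(x,\cdot)/m_1$ and $v_{\tau-1}=P_{\tau-1}(\cdot,x')$. Both have weighted $L^1$ norm at most one and supremum at most two. At $t=\lfloor\tau/2\rfloor$, both squared $L^2$ norms are at most $C/\sqrt\tau$. The composed kernel equals $\int u_tv_tm_t$, so the Cauchy–Schwarz inequality finishes the proof. □

**4.2. Marking the influential indices** Step $t$ *sweeps* index $i$ if $c_i^t\ge w_i^{t+1}$, that is, if the new wall passes the old coordinate. The leader is always swept, and a swept coordinate must have moved down.

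Before each step, draw a provisional step of radius one from (2.2), and use it as the real step if (4.1) selects $j=J$. Let $K_t$ be the number of indices that the provisional step sweeps. Let $N_t'$ be the number of slacks in $[1/4,1)$. Let $\mathcal F_t$ contain everything generated up to $c^t$, with $\mathcal F_{-1}$ trivial.

**Proposition 4.3.** *Let $k\ge1$ be an integer. Given $\mathcal F_{t-1}$, with probability at least $1-4e^{-k/40}$,*

$$N_t\le4N_t'+2k\quad\text{and}\quad K_t\le2k.$$

*Proof.* If $t\geq1$, condition also on the radius of step $t-1$. The $c_i^t$ are then independent and uniform on intervals $(d_i,d_i')$ of length at least one. Call $i$ *exceptional* if $w_i^t<d_i+1/2$.

If $k$ indices are exceptional, then so are the $k$ indices with the largest values of $f_i(d_i+1/2)$. These are fixed in advance, and all have $c_i^t<d_i+1/2$. So this has probability at most $2^{-k}$.

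Now condition on the leader and on $F(c^t)$. Call an index *ordinary* if it is neither exceptional nor the leader. The ordinary coordinates are independent and uniform on the intervals $(d_i,\min\{d_i',w_i^t\})$, which have length at least $1/2$.

An ordinary slack is at least as likely to lie in $[1/4,1/2)$ as in $[0,1/4)$. Condition on the set of ordinary slacks below one. If it has at least $k$ members, Hoeffding's inequality puts a quarter of them in $[1/4,1)$, except with probability $e^{-k/8}$. This gives the bound on $N_t$.

For the bound on $K_t$, we may suppose that there are at least $k$ ordinary indices. Let $\tilde c$ be the provisional point. Given $c^t$, the density of $\tilde c_i$ is at least $1/2$ at all points below $w_i^t$ and within distance one of $c_i^t$. Averaging over an ordinary $c_i^t$ shows that the density of $\tilde c_i$ is everywhere at least a quarter of that of $c_i^t$.

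Choose a level $\Lambda$ such that the expected number of ordinary $i$ with $f_i(c_i^t)>\Lambda$ is $k/10$. There are fewer than $k$ such indices, except with probability $(e/10)^k$. Some ordinary $i$ has $f_i(\tilde c_i)>\Lambda$, except with probability $e^{-k/40}$. When both hold, fewer than $k$ ordinary indices are swept. □

Fix the parameters

$$T=\lceil n^6/s^2\rceil,\quad p=4A+20,\quad q=\lceil p\log n\rceil,\quad b=21q,\quad\epsilon=2^{-q}n^{-p}.$$

Call time $t$ *dense* if $N_t'\ge b$, and *sparse* otherwise. Let $\mathcal J=\{j:a_j\ge\epsilon a_J\}$, which depends on $c^t$. Step $t$ marks indices by the following rules, of which (2) and (3) apply only if $J\ge1$.

1. Every swept index is marked.
2. If $t$ is dense and $\rho_t>1$, every index is marked.
3. If $t$ is sparse, every index with slack below one is marked. Each other index is marked with probability $1-\prod_{j\in\mathcal J}\beta(y_i^t/r_j)^2$, independently of the others and of the step.

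The marks do not affect the algorithm. We shall use twice the elementary bound

$$\beta(y/r)\le0.95\,\beta(y)\quad\text{for }1/4\le y<1,\ r\ge\sqrt2. \tag{4.2}$$

Note also that $0.95^{b-q}\le n^{-p}$.

**Proposition 4.4.** *For a sufficiently large constant $C$, put $B=C$ if $J=0$, and $B=C\log^2n$ otherwise. With probability at least $1-n^{-2}$, every block of $\tau$ consecutive steps among the first $T$ marks at most $B(\tau+\log n)$ indices.*

*Proof.* Each bound below fails with probability $O(n^{-p}\log n)$, which permits a union bound over all steps and blocks.

By Proposition 4.3, $\mathbb E[e^{K_t/100}\mid\mathcal F_{t-1}]\le C$, and $K_t$ is $\mathcal F_{t+1}$-measurable. Apply the exponential Markov inequality to even and odd $t$ separately. This bounds the sum of $K_t$ over a block by $O(\tau+\log n)$. It accounts for the sweeps by steps of radius one, and settles the case $J=0$.

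By (4.1) and (4.2), rule (2) is invoked at a given step with probability at most $Jn^{-p}$.

At a sparse time, Proposition 4.3 gives $N_t=O(\log n)$. Hence $-\log a_j=O(\log n)$ for all $j\in\mathcal J$. The expected number of random marks is at most $-2\sum_{j\in\mathcal J}\log a_j=O(\log^2n)$, and Chernoff's bound gives the same order for their actual number.

It remains to count the sweeps at a sparse time. By (4.1), the selected $j$ lies in $\mathcal J$ except with probability $J\epsilon$. Then at most $-4\log a_j=O(\log n)$ slacks are below $r_j/2$. Each other coordinate moves down with probability at most $2/3$. List these in decreasing order of $f_i(c_i^t)$. The swept ones form an initial segment of the list, and all move down, so there are $O(\log n)$ of them. □

**4.3. The unmarked indices** The marks were chosen so that deleting a small set of unmarked indices hardly changes the law of the others.

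**Proposition 4.5.** *Let $Q$ be a set of $q$ indices, and let $0\le u\le t\le u+n$. Let $E$ be the event that no member of $Q$ is marked by steps $u,\dots,t-1$, and that $0<y_i^t<1$ for all $i\in Q$. If $u<t$, then*

$$\mathbb P(E\mid\mathcal F_u)\le3\big(C/\sqrt{t-u}\big)^q.$$

*If $u=0$, then $\mathbb P(E)\le3s^q$.*

*Proof.* The *reduced chain* is Algorithm 2 applied to $\max_{i\notin Q}f_i(v_i)$. Denote its quantities by $\bar a_j$ and $\bar\pi_j$. On $E$, no member of $Q$ is a leader at any of the times $u,\dots,t$. All walls are therefore determined by the coordinates outside $Q$.

Consider one step from a point whose leader is not in $Q$. Let $\chi_j$ be the probability that rules (2) and (3) mark no member of $Q$, given radius $r_j$. We claim that

$$\frac{\pi_j\chi_j}{\prod_{i\in Q}\beta(y_i/r_j)}\le\Big(1+\frac1n\Big)\frac{\bar\pi_j}{\prod_{i\in Q}\beta(y_i)}. \tag{4.3}$$

This is trivial for $J=0$. At a dense time, $\chi_j=0$ unless $j=J$. The reduced chain retains at least $b-q$ slacks in $[1/4,1)$. So $\bar\pi_J\ge1-Jn^{-p}$ by (4.1) and (4.2), which gives (4.3).

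At a sparse time, $\chi_j=0$ unless $y_i\ge1$ for all $i\in Q$, so assume this. Then $a_l\le\bar a_l\le\bar a_J=a_J\le1/2$ for every $l$. Put $d=\sum_l(\bar a_l-a_l)/a_J$. We have

$$\prod_{l<j}\frac{1-a_l}{1-\bar a_l}\le e^{2a_Jd}\le e^d,\qquad\frac{1-\prod_l(1-\bar a_l)}{1-\prod_l(1-a_l)}\le1+d.$$

Hence $\pi_j\le e^{2d}\,\bar\pi_j\prod_{i\in Q}\beta(y_i/r_j)$.

For $l\in\mathcal J$, use $\bar a_l-a_l\le-a_J\sum_{i\in Q}\log\beta(y_i/r_l)$. For $l\notin\mathcal J$, use $\bar a_l\le2^qa_l\le n^{-p}a_J$. Since $\chi_j=\prod_{i\in Q}\prod_{l\in\mathcal J}\beta(y_i/r_l)^2$, these give

$$e^{2d}\chi_j\le\exp(2Jn^{-p})\le1+1/n.$$

This proves (4.3).

On $E$, both the old and the new coordinate of each $i\in Q$ lie below its new wall at every step. Multiply (4.3) over the steps and use (2.2). The density of a path, restricted to $E$, is then at most the product of three factors:

- $(1+1/n)^n$, which is less than three;
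- the density of the path of the reduced chain, including its radii;
- for each $i\in Q$, the product of the kernels of Proposition 4.2, formed with the walls and radii of that reduced path.

Fix the reduced path and integrate over the coordinates in $Q$. Each must finish in an interval of length one, so Proposition 4.2 gives the first bound. For the second, each coordinate in $Q$ starts independently with density at most $s/2\le sm_0$ below its wall. Its final density is therefore at most $s$. □

**Theorem 4.6.** *Let $F$ have the form (1.1), and let Assumption 4.1 hold. There is a constant $C$, depending only on $A$, such that for large $n$, with probability at least $1-1/n$, Algorithm 2 satisfies*

$$\mathcal E\le\exp(C\sqrt n\log n).$$

*If $J=0$, the bound improves to $\mathcal E\le\exp(C\sqrt n)$.*

*Proof.* We first bound $N_t$ for a fixed $t\le T$. Let $1\le\tau\le\min\{t,n\}$, and let $I$ be an $\mathcal F_{t-\tau}$-measurable set of indices. Let $Z$ count those $i\in I$ which are unmarked in the $\tau$ steps before $t$ and have $0<y_i^t<1$. By Proposition 4.5, the conditional $q$th factorial moment of $Z$ is at most $3(C|I|/\sqrt\tau)^q$. Therefore

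$$Z\le q+eC|I|/\sqrt\tau \tag{4.4}$$

except with probability $3e^{-q}\le3n^{-p}$.

Let $\tau_*$ be the largest power of two not exceeding $n/B$. Give each index the *age* equal to the number of consecutive steps, immediately before $t$, which did not mark it. On the event of Proposition 4.4, count the indices with $0<y_i^t<1$ as follows.

- Those marked by step $t-1$ number at most $B(1+\log n)$.
- Those of age at least $\tau_*$ number at most $q+Cn/\sqrt{\tau_*}$, by (4.4) with $I=\{1,\dots,n\}$.
- If $t<\tau_*$, those never marked number at most $q+ens\le q+e\sqrt n$. This follows from the second bound of Proposition 4.5, in the same way as (4.4).
- Every remaining index has age in $[\tau,2\tau)$ for a power of two $\tau<\tau_*$, and was marked by one of steps $t-2\tau,\dots,t-\tau-1$. For each $\tau$, (4.4) bounds their number by $q+CB(\tau+\log n)/\sqrt\tau$.

Add these counts and the leader, and take a union bound over $t$. With probability at least $1-2n^{-2}$,

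$$\max_{t\le T}N_t\le C\Big(B\sqrt{\tau_*}+\frac n{\sqrt{\tau_*}}+(B+q)\log n\Big)\le N_*:=C'\sqrt{nB}. \tag{4.5}$$

Next we show that $T$ steps are enough, returning to the original units. By (2.2), each coordinate is a supermartingale with increments at most one in magnitude. By Azuma's inequality, all coordinates stay below $L=1+\sqrt{nT}$ up to time $T$, except with probability $ne^{-n/2}$.

Each new coordinate has density at most $1/s$. So, with conditional probability at least $1/2$, every coordinate lands at least $s/(2n)$ below its old wall. Except with probability $e^{-T/8}$, this happens in at least $T/4$ of the first $T$ steps.

In each such step, the wall of the new leader falls by at least $s/(2n)$ and ends below $L$. If $F(c^T)\ge0$, then all walls stay nonnegative, so the number of such steps is at most

$$n(1+2nL/s)=O(n^{11/2}/s^2)<T/4.$$

Hence $F(c^T)<0$ outside the exceptional events.

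Finally, each cycle of $J+1$ trials from $c^t$ succeeds with probability at least $2^{-N_t}$. The expected number of trials spent at times $t<T$ with $N_t\le N_*$ is therefore at most $T(J+1)2^{N_*}$. By (4.5) and Markov's inequality, $\mathcal E\le1+n^2T(J+1)2^{N_*}$ with probability at least $1-1/n$. Since $T$ is polynomial in $n$, the two values of $B$ give the two bounds. □

## 5. Conclusion

At a separable minimax kink, concentrating the samples around the best known direction changes the order of the exponent. With the best rule for its radii, box search has worst-case cost $\exp(\Theta(\sqrt n))$ over this class, compared with $2^n$ for pure random search. The single radius $n^{-1/2}$ attains this order. Under Assumption 4.1, the cyclic ARS rule attains it up to a factor $\log n$ in the exponent. No choice of scales gives a polynomial cost on the standard kink, either on boxes or on the sphere.

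We have not proved a subexponential upper bound for HARS. Normalization couples its coordinates, and the comparison in Proposition 3.3 applies only when $k=o(\sqrt n/\log n)$. We also do not know whether the logarithm in Theorem 4.6 is needed, or what happens at nonseparable kinks. The results are asymptotic, the constants have not been optimized, and no numerical experiments are reported.
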